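\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\displayproblem}[3]{%
\begin{list}{}{\setlength{\leftmargin}{5.5em}\setlength{\rightmargin}{1em}%
\setlength{\labelwidth}{5em}}
\item[\bf Problem:] {\sc #1}
\item[\bf Instance:] #2
\item[\bf Question:] #3
\end{list}}
\begin{document}
\title{On the Exact Complexity of Mutual Information Maximization and Related Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the exact optimization of Shannon information measures, expressed in
  bits, over polytopes with rational data. We show that the maximum of any rational
  linear combination of entropies over such a polytope is the logarithm of a
  positive algebraic number, and that every such logarithm occurs. Comparing the
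  maximum with a rational threshold belongs to the class $\ER$, and is therefore
  decidable in polynomial space, without any number theoretic hypothesis. For mutual
  information over arbitrary rational polytopes the problem is $\ER$-complete, so
  it is not in NP unless $\text{NP}=\ER$. The same holds for minimization of the
  normalized variation of information, and for the secrecy capacity of a wiretap
  channel with rational transition probabilities. The threshold problem for
  ordinary channel capacity is at least as hard as \textsc{Sqrt sum}. Finally,
  Kova\v cevi\'c, Stanojevi\'c and \v Senk asked whether the threshold problem for
  minimum joint entropy is in NP. We do not settle this unconditionally, but prove
  that it is in NP if and only if comparing products of powers of integers is.
\end{abstract}

\section{Introduction}
Many quantities of information theory are defined as the optimum of a combination
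of entropies over a polytope of distributions. Channel capacity, the
rate-distortion function and the minimum entropy of a coupling are familiar
examples. In this paper we ask which numbers these optima can be, and how hard it
is to compare them \emph{exactly} with a given threshold. Throughout, alphabets are
finite, all data and thresholds are rational, and entropies are measured in bits.
Although entropy is a transcendental function, both questions turn out to have
algebraic answers. The optimal values are precisely the logarithms of positive
algebraic numbers, and the general threshold problem is equivalent to the
solvability of polynomial equations over the reals, i.e., it is complete for the
class $\ER$.

Our starting point is the work of Kova\v cevi\'c, Stanojevi\'c and \v Senk
\cite{kss}. They proved that minimizing joint and conditional entropies and
maximizing mutual information are NP-hard, even when both marginals are fixed.
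They asked for the precise complexity of entropy minimization, and in particular
whether its threshold version is in NP. The difficulty they pointed out is that an
inequality between sums of terms $a\log a$ need not be easy to verify, much as in
the \textsc{Sqrt sum} problem. For fixed marginals, approximation is by now well
understood \cite{cgv,compton,wang}. NP-hardness has also been established for
Wyner's common information, the information bottleneck and the privacy funnel
\cite{bv1,bv2}. Results of these two kinds do not place the exact problems in any
complexity class.

For an objective which is neither concave nor convex, such as mutual information,
even decidability is not evident. The optimizer may be irrational, and numerical
approximation never detects that the optimum equals the threshold. The problem can
be expressed in the theory of the real exponential field, but that theory is known
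to be decidable only conditionally, e.g., under Schanuel's conjecture \cite{mw}.
For channels with memory and feedback, an exact threshold problem has been reported
to be undecidable \cite{majumdar}.

In Section \ref{values} we remove the logarithms altogether. The stationarity
conditions are polynomial equations, and at a stationary point the coefficients
in front of the logarithms can be replaced by rational numbers. Special cases of
this mechanism are well known, from the likelihood equations of log-linear models
\cite{dss}, the geometric programming duals of capacity and rate-distortion
\cite{cb}, and Rauh's study of the maximizers of divergence from an exponential
family \cite{rauh}. We apply it to combinations of entropies with arbitrary signs,
where convex duality is not available, and obtain both the algebraicity of the
optimum and membership in $\ER$.

Section \ref{mutual} gives the matching lower bound for mutual information over
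arbitrary rational polytopes. Thus, for this member of the list of problems in
\cite{kss}, membership in NP fails unless $\text{NP}=\ER$. For the remaining
members, Section \ref{entropy} shows that membership in NP is equivalent to
membership in NP of a problem on integers studied by Etessami, Stewart and
Yannakakis \cite{esy}. The latter is open, but follows from known conjectures in
number theory. In Section \ref{channels} we show that no side constraints are
needed for these phenomena: they appear in the capacities of wiretap channels and
of ordinary channels.

\section{Basic definitions}
We collect here the notation and the known results on which the proofs rely.

\subsection{Entropy functionals}
All logarithms are to the base $2$. We write $\eta(a)=-a\log a$ with $\eta(0)=0$,
so that $H(P)=\sum_i\eta(p_i)$. The set of joint distributions on an $n\times m$
alphabet is denoted $\Gamma_{n\times m}$. If $(X,Y)$ has distribution $S$, we
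write $H(S)=H(X,Y)$ and $I(S)=I(X;Y)$. The variation of information and its
normalized version are
\begin{equation}
  \Delta(S)=H(S)-I(S),\qquad \Delta'(S)=1-\frac{I(S)}{H(S)},
\end{equation}
with $\Delta'(S)=0$ if $H(S)=0$. Standard properties of these quantities
\cite{cover} will be used without comment.

A \emph{rational polytope} is a nonempty bounded set $K\subset\mathbb{R}^n$ given
by finitely many non-strict linear inequalities with rational coefficients. An
\emph{entropy functional} on $K$ is a function
\begin{equation}
\label{functional}
  F(x)=\sum_k a_k\,H\big(P_k(x)\big),
\end{equation}
where the sum is finite, $a_k\in\mathbb{Q}$, and each $P_k$ is an affine map with
rational coefficients that takes $K$ into a set of probability vectors. The $a_k$
may have either sign. For example, $P_k(x)$ may be a marginal of a joint
distribution $x$, or the output of a channel with input distribution $x$. Listing
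the coordinates of all the $P_k$ gives
\begin{equation}
\label{expanded}
  F(x)=\sum_{i} c_i\,\eta\big(\ell_i(x)\big),
\end{equation}
where $c_i\in\mathbb{Q}$, the $\ell_i$ are rational affine functions which are
nonnegative on $K$, and
\begin{equation}
\label{balance}
  \sum_i c_i\,\ell_i(x)\quad\text{is constant on }K.
\end{equation}
The constant is $\sum_k a_k$. Since $-F$ is again an entropy functional, general
statements about maxima apply to minima as well.

\subsection{The existential theory of the reals}
\label{etr}
The class $\ER$ consists of the decision problems that reduce in polynomial time
to deciding whether a system of polynomial equations and inequalities with integer
coefficients has a real solution. One has
$\text{NP}\subseteq\ER\subseteq\text{PSPACE}$ \cite{canny}. We need three facts.

First, a problem is in $\ER$ if and only if its \textsc{Yes}-instances, and only
those, have a certificate made of polynomially many real numbers which is accepted
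in polynomial time by a real RAM \cite{ehm}. Besides ordinary computation, this
machine can add, subtract, multiply, divide and compare real numbers at unit cost.
It cannot take logarithms.

Second, the following problem is $\ER$-complete \cite{aam}.
\displayproblem
  {ETR-Inv}
  {A list of equations, each of the form $x=1$, $x+y=z$, or $xy=1$.}
  {Is there a solution with all variables in $[1/2,2]$?}

Third, call a set \emph{$\mathbb{Q}$-semialgebraic} if it is defined by a Boolean
combination of polynomial inequalities with rational coefficients. By the
Tarski--Seidenberg theorem, the image of such a set under a rational function
with rational coefficients is again such a set, and a description of it can be
computed. A nonempty $\mathbb{Q}$-semialgebraic set contains a point with
algebraic coordinates. In $\mathbb{R}$, these sets are finite unions of points and
intervals whose finite endpoints are algebraic \cite{bpr}.

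\section{Optimal values of entropy functionals}
\label{values}
Let $F$ be an entropy functional on a rational polytope $K$, written as in
\eqref{expanded}.

\subsection{Stationary points}
For $x\in K$, let $E_x$ be the affine subspace on which all the inequalities of
$K$ that are tight at $x$ hold with equality. A neighborhood of $x$ in $E_x$ is
contained in $K$. Put $J_x=\{i:\ell_i(x)>0\}$ and
\begin{equation}
  L_x(w)=-\sum_{i\in J_x}c_i\,\ell_i(w)\log\ell_i(x).
\end{equation}
This is an affine function of $w\in\mathbb{R}^n$, and $L_x(x)=F(x)$. We call $x$
\emph{stationary} if $L_x$ is constant on $E_x$.

\begin{lemma}
\label{stationary}
  The set $J_x$ depends only on $E_x$. Every maximizer of $F$ over $K$ is
  stationary.
\end{lemma}
\begin{IEEEproof}
  Let $w\in E_x$ and $x_\tau=x+\tau(w-x)$. Then $x_\tau\in K$ for all small $\tau$
  of either sign. If $\ell_i(x)=0$, then $\ell_i(x_\tau)=\tau\ell_i(w)\geq0$ for
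  both signs, so $\ell_i(w)=0$. Hence $J_x$ is the set of those $i$ for which
  $\ell_i$ does not vanish identically on $E_x$.

  It follows that $F(x_\tau)$ is differentiable at $\tau=0$, with derivative
  \begin{equation*}
    -\sum_{i\in J_x}c_i\big(\ell_i(w)-\ell_i(x)\big)\big(\log\ell_i(x)+\log e\big).
  \end{equation*}
  By \eqref{balance}, the terms containing $\log e$ sum to zero. The derivative
  therefore equals $L_x(w)-L_x(x)$, and it vanishes if $x$ is a maximizer.
\end{IEEEproof}

At a stationary point, $F(x)$ can thus be found by evaluating $L_x$ at \emph{any}
point of $E_x$, in particular at a rational one. Choose rational points
$u_0,\ldots,u_d$ whose affine hull is $E_x$; they need not lie in $K$. Let $D$ be
a positive integer such that all the numbers $Dc_i\ell_i(u_s)$ are integers, and
define
\begin{equation}
\label{monomials}
  M_s(x)=\prod_{i\in J_x}\ell_i(x)^{-Dc_i\ell_i(u_s)}=2^{DL_x(u_s)} .
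\end{equation}
Since $L_x$ is affine, $x$ is stationary if and only if
\begin{equation}
\label{equal}
  M_0(x)=M_1(x)=\cdots=M_d(x),
\end{equation}
and in that case
\begin{equation}
\label{value}
  2^{DF(x)}=M_0(x).
\end{equation}

\subsection{The set of optimal values}
\begin{theorem}
\label{algebraic}
  A real number is the maximum of an entropy functional over a rational polytope
  if and only if it equals $\log\alpha$ for a positive algebraic number $\alpha$.
  Given $K$ and $F$, the number $\alpha$ can be computed exactly (as a polynomial
  with an isolating interval), and the maximum is attained at a point with
  algebraic coordinates.
\end{theorem}
\begin{IEEEproof}
  There are finitely many subspaces of the form $E_x$. Fix one of them, $E$,
  together with $u_0,\ldots,u_d$ and $D$. By Lemma \ref{stationary}, on the set
  $\{x\in K:E_x=E\}$ each $M_s$ is one fixed rational function with rational
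  coefficients. The set $Z_E$ of stationary points with $E_x=E$ is therefore
  $\mathbb{Q}$-semialgebraic by \eqref{equal}. By \eqref{value}, so is
  $\{2^{F(x)}:x\in Z_E\}$. The union of these sets over all $E$ can be computed,
  and by Lemma \ref{stationary} its largest element is $\alpha=2^{\max F}$. Hence
  $\alpha$ is algebraic and computable. For some $E$, the set
  $\{x\in Z_E:M_0(x)=\alpha^D\}$ is nonempty. It is $\mathbb{Q}$-semialgebraic,
  so it contains an algebraic maximizer.

  Conversely, let $\alpha>0$ be algebraic, with minimal polynomial
  $f(z)=\sum_{j=0}^{d}f_jz^j$ over $\mathbb{Z}$. The root $\alpha$ is simple, so
  we may choose the sign of $f$ to make $f'(\alpha)<0$. Put
  $s=-1/(\alpha f'(\alpha))$ and $w^*_j=s\alpha^j>0$. The point $w^*$ lies in the
  rational affine subspace $E\subset\mathbb{R}^{d+1}$ defined by
  \begin{equation}
  \label{subspace}
    \sum_j f_jw_j=0,\qquad \sum_j jf_jw_j=-1 .
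  \end{equation}
  Let $G(w)=\sum_jf_j\eta(w_j)$. By \eqref{subspace}, $G(w^*)=\log\alpha$. The
  partial derivatives of $G$ at $w^*$ are $-f_j\log(es)-jf_j\log\alpha$, so its
  gradient is orthogonal to $E$. Hence, for $w\in E$ near $w^*$,
  \begin{equation}
  \label{upperG}
    G(w)\leq\log\alpha+C\,\|w-w^*\|^2
  \end{equation}
  with some constant $C$.

  We now turn this critical point into a maximum. For $0\leq j\leq d-2$ consider
  the matrix
  \begin{equation*}
    T_j=\begin{pmatrix} w_j & w_{j+1}\\ w_{j+1} & w_{j+2}\end{pmatrix}.
  \end{equation*}
  Let $\sigma_j$ be the sum of its entries, and $\Phi_j(w)=\sigma_jI(T_j/\sigma_j)$.
  Explicitly,
  \begin{equation}
  \label{phi}
   \begin{aligned}
    \Phi_j={}&2\eta(w_j+w_{j+1})+2\eta(w_{j+1}+w_{j+2})\\
             &-\eta(w_j)-2\eta(w_{j+1})-\eta(w_{j+2})-\eta(\sigma_j).
   \end{aligned}
  \end{equation}
  Both $\det T_j$ and $\Phi_j$ vanish at $w^*$. Every entry of a distribution
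  $S\in\Gamma_{2\times2}$ differs from the product of its marginals by
  $\pm\det S$. Pinsker's inequality thus gives $\Phi_j\geq c(\det T_j)^2$ near
  $w^*$, for some $c>0$.

  The differential of $w\mapsto(\det T_j)_j$ at $w^*$ is injective on the
  directions of $E$. Indeed, let $v_j=w^*_j\xi_j$ be such a direction in its
  kernel. Then $\xi_j-2\xi_{j+1}+\xi_{j+2}=0$ for $0\leq j\leq d-2$, so
  $\xi_j=a+bj$ for some $a,b$. By \eqref{subspace}, the condition
  $\sum_jf_jv_j=0$ gives $b=0$, and then $\sum_jjf_jv_j=0$ gives $a=0$.
  Consequently, for $w\in E$ near $w^*$,
  \begin{equation}
  \label{lowerPhi}
    \sum_j\Phi_j(w)\geq c'\,\|w-w^*\|^2,\qquad c'>0 .
  \end{equation}
  Let $K$ be the intersection of $E$ with a rational box around $w^*$, contained in
  the positive orthant and so small that \eqref{upperG} and \eqref{lowerPhi} hold
  on $K$. For a large integer $\lambda$, the function $F=G-\lambda\sum_j\Phi_j$ has
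  maximum $\log\alpha$ on $K$.

  It remains to write $F$ in the form \eqref{functional}. Repeating terms, $F$ is a
  sum of terms $\pm\eta(\ell)$, with each $\ell$ linear and positive on $K$. By
  \eqref{subspace} and \eqref{phi}, the forms $\ell$ with a plus sign and those
  with a minus sign have the same sum $\sigma(w)$ on $K$. Choose an integer $t$
  with $\sigma\leq2^t$ on $K$. Multiply each of the two lists by $2^{-t}$ and
  append the entry $1-2^{-t}\sigma$. This gives probability vectors $P_+$ and
  $P_-$, and $F=2^t\big(H(P_+)-H(P_-)\big)$.
\end{IEEEproof}

By the Gelfond--Schneider theorem \cite{baker}, $a^b$ is transcendental whenever
$a\neq0,1$ is algebraic and $b$ is algebraic and irrational. Taking $a=2$, we get
the following.
\begin{corollary}
  The maximum of an entropy functional over a rational polytope is either rational
  or transcendental.
\end{corollary}

These statements cover the single-letter formulas for channel capacity (also with
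linear input costs), the rate-distortion function, the Gel'fand--Pinsker capacity
and the secrecy capacity \cite{egk}, whenever the data are rational.

Theorem \ref{algebraic} can also show that a quantity has \emph{no} formula of
this type. Let $(X,Y)$ be two uniform bits which differ with probability $1/4$,
and let $H_b$ be the binary entropy function. Their Wyner common information is
$1+H_b(1/4)-2H_b(a)$ with $a=(1-1/\sqrt2)/2$ \cite{wyner}, which simplifies to
\begin{equation}
\label{wynervalue}
  \sqrt2\,\log\big(1+\sqrt2\big)-\tfrac34\log3 .
\end{equation}
The number $(1+\sqrt2)^{\sqrt2}$ is transcendental. So \eqref{wynervalue} is not
the optimum of any entropy functional over a rational polytope, however many
auxiliary variables with finite alphabets one introduces. Wyner's definition
involves just one nonlinear constraint, $I(X;Y|W)=0$. The restriction to polytopes
in Theorem \ref{algebraic} is therefore essential.

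\subsection{The threshold problem}
The general decision problem is the following. Numbers are written in binary, and
the maps $P_k$ are given by their matrices.
\displayproblem
  {Entropy threshold}
  {A rational polytope $K$, an entropy functional $F$ on $K$, and $h\in\mathbb{Q}$.}
  {Is there an $x\in K$ with $F(x)\geq h$?}
\begin{theorem}
\label{membership}
  \textsc{Entropy threshold} belongs to $\ER$, and hence to PSPACE. So does its
  variant with $F(x)>h$.
\end{theorem}
\begin{IEEEproof}
  We describe a real RAM verifier whose certificate is a point $x\in\mathbb{R}^n$.
  It checks that $x\in K$, and finds the tight inequalities and the set $J_x$ by
  comparisons. By Gaussian elimination on the rational input it computes points
  $u_0,\ldots,u_d$ spanning $E_x$, with $d\leq n$. It then computes a common
  denominator $D$ of $h$ and of all the $c_i\ell_i(u_s)$. These numbers have
  polynomial bit length. Hence $2^{Dh}$ and the products $M_s(x)$ in
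  \eqref{monomials} can be evaluated with polynomially many arithmetic operations,
  by repeated squaring. The verifier accepts if \eqref{equal} holds and
  $M_0(x)\geq2^{Dh}$.

  If it accepts, then $F(x)\geq h$ by \eqref{value}. If $\max F\geq h$, then it
  accepts every maximizer, by Lemma \ref{stationary}. For the variant, make the
  last comparison strict.
\end{IEEEproof}

Note that the verifier does not decide whether $F(x)\geq h$ at an arbitrary point.
It does so only at stationary points, and this suffices. As one consequence, it is
decidable whether a linear information inequality with rational coefficients holds
for all random variables on \emph{given} finite alphabets.

\section{Mutual information over polytopes}
\label{mutual}
We next show that Theorem \ref{membership} is tight already for one pair of random
variables.

\subsection{The computational problems}
The first problem is the decision version of mutual information maximization. The
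second is the corresponding question for the normalized pseudometric.
\displayproblem
  {Information maximization}
  {A rational polytope $K\subseteq\Gamma_{n\times m}$, and $h\in\mathbb{Q}$.}
  {Is there an $S\in K$ with $I(S)\geq h$?}
\displayproblem
  {Normalized distance}
  {A rational polytope $K\subseteq\Gamma_{n\times m}$, and rational $h\in[0,1]$.}
  {Is there an $S\in K$ with $\Delta'(S)\leq h$?}
The condition $\Delta'(S)\leq h$ is equivalent to $I(S)-(1-h)H(S)\geq0$. Both
problems are therefore special cases of \textsc{Entropy threshold}.

\subsection{The proof of $\ER$-hardness}
As is usual in algebraic statistics \cite{dss}, we express multiplication by
independence.
\displayproblem
  {Independent tables}
  {Linear equations, with integer coefficients written in unary, in the entries of
   distributions $S_1,\ldots,S_r\in\Gamma_{2\times2}$.}
  {Is there a solution with $I(S_j)=0$ for all $j$?}
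\begin{lemma}
\label{tables}
  \textsc{Independent tables} is $\ER$-hard.
\end{lemma}
\begin{IEEEproof}
  Take an instance of \textsc{ETR-Inv}. We may assume that every variable $x$
  occurs in an equation $xy=1$, by adding such an equation with a new variable
  $y$. For the $j$th equation $xy=1$ introduce a table $S_j$ whose upper left entry
  is required to be $1/4$. Represent $x$ by twice its first row sum, and $y$ by
  twice its first column sum. These numbers automatically lie in $[1/2,2]$. Equate
  all the representations of each variable, and substitute them into the linear
  equations of the instance.

  A table is a product distribution exactly when its upper left entry is the
  product of the first row sum and the first column sum. Here this means $xy=1$.
  Conversely, a solution of the instance gives the required tables, namely the
  product distributions with first row sum $x/2$ and first column sum $y/2$.
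\end{IEEEproof}

From now on we assume that the linear equations have some solution in
distributions. This can be tested by linear programming, and otherwise the answer
is \textsc{No}.

\begin{theorem}
\label{main}
  \textsc{Information maximization} is $\ER$-complete. \textsc{Normalized distance}
  is $\ER$-complete, even for $h=2/3$.
\end{theorem}
\begin{IEEEproof}
  Membership follows from Theorem \ref{membership}. We reduce from
  \textsc{Independent tables}.

  Let $N=2^t$. Given joint distributions $B_1,\ldots,B_N$, let $S$ be the block
  diagonal matrix with blocks $B_k/N$. The index of the block is a function of the
  row, and also of the column. Therefore
  \begin{equation}
  \label{blocks}
   \begin{aligned}
    I(S)&=t+\frac1N\sum_kI(B_k),\\
    H(S)&=t+\frac1N\sum_kH(B_k).
   \end{aligned}
  \end{equation}
  For a table $S_j$ with first row sum $p_j$ and first column sum $q_j$, we use
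  three kinds of blocks. The first, $A_j$, is the $4\times4$ diagonal matrix with
  the entries of $S_j$ on its diagonal. The other two are $B(p_j)$ and $B(q_j)$,
  where
  \begin{equation*}
    B(p)=\frac12\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix}.
  \end{equation*}
  We have $I(A_j)=H(A_j)=H(S_j)$, while $I(B(p))=1-H_b(p)$ and $H(B(p))=1+H_b(p)$.
  Recall also that $I(S_j)=H_b(p_j)+H_b(q_j)-H(S_j)$.

  For the first claim, let $N$ be the least power of two with $N\geq3r$. Take the
  blocks $A_j,B(p_j),B(q_j)$ for every $j$, and $N-3r$ blocks of size $1\times1$.
  The entries of $S$ are affine in those of the tables, and the tables can be read
  off the blocks $A_j$. So the matrices $S$ arising from solutions of the linear
  equations form a rational polytope $K$, whose description is computable in
  polynomial time. By \eqref{blocks},
  \begin{equation}
    I(S)=t+\frac{2r}{N}-\frac1N\sum_{j=1}^{r}I(S_j).
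  \end{equation}
  The threshold $h=t+2r/N$ is reached if and only if all the $I(S_j)$ vanish.

  For the second claim, put $G=3I-H$, so that $\Delta'(S)\leq2/3$ if and only if
  $G(S)\geq0$. Let $N$ be the least power of two with $N\geq8r$. For every $j$ take
  two copies of $A_j$, together with $B(p_j)$ and $B(q_j)$. The values of $G$ on
  these four blocks sum to $4-4I(S_j)$. Each of the remaining $N-4r\geq N/2$ blocks
  is a uniform distribution of size $2^k\times2^k$, on which $G=-2k$. Choose their
  exponents $k\in\{0,\ldots,2t+1\}$ to have sum $tN+2r$. This is possible because
  $(2t+1)N/2\geq tN+2r$, and the blocks have polynomial size because
  $2^k\leq2N^2$. Now \eqref{blocks} gives
  \begin{equation}
    G(S)=-\frac4N\sum_{j=1}^{r}I(S_j),
  \end{equation}
  which is nonnegative if and only if all the $I(S_j)$ vanish.
\end{IEEEproof}

In particular, neither problem is in NP unless $\text{NP}=\ER$. The construction
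also shows why the optimizing distribution cannot simply be written down in
rational numbers. Take one table with equal marginals and with upper left entry
$1/2$. Then the threshold is reached at exactly one point, where
$p_1=1/\sqrt2$.

\section{Entropy minimization and the class NP}
\label{entropy}
We turn to the minimization of $H(X,Y)$, $H(X|Y)$, $H(Y|X)$ and $\Delta$. These
four functionals are concave in the joint distribution. For the conditional
entropies this holds even when the marginals vary, contrary to a remark in
\cite{kss}: if $T$ selects one of several joint distributions, then
$H(X|Y)\geq H(X|Y,T)$. The minimum is thus attained at a rational vertex, and the
only difficulty is to compare its value with the threshold. We show that this
difficulty is exactly that of the following problem.
\displayproblem
  {Product comparison}
  {Positive integers $a_1,\ldots,a_n$ and integers $b_1,\ldots,b_n$, all in binary.}
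  {Is $\prod_i a_i^{b_i}\leq1$?}
This problem is in P if the Lang--Waldschmidt conjecture on linear forms in
logarithms holds, or if Baker's refinement of the $abc$ conjecture holds
\cite{esy}. To our knowledge, it is not known unconditionally to be in NP.

In an entropy, the coefficient of each logarithm is tied to its argument. The
next lemma shows that this loses no generality.
\begin{lemma}
\label{gadget}
  Let $\Lambda=\sum_ib_i\log a_i$, with $a_i,b_i$ as above. Let $s$ be the bit
  length of $\max_ia_i$, and let $t\geq0$ be an integer with
  $2^t\geq2^{s+1}\sum_i|b_i|$. In time polynomial in $t$ and in the input length,
  one can compute a rational distribution $P$ and $\rho\in\mathbb{Q}$ such that
  \begin{equation}
    H(P)=\rho+2^{-t}\Lambda .
  \end{equation}
\end{lemma}
\begin{IEEEproof}
  Write $\equiv$ for equality up to an explicit rational number. For $1\leq a<2^s$,
  let $P_a$ have one mass $2^j/a$ for each term $2^j$ in the binary expansion of
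  $a$. Let $Q_a$ consist of the mass $a2^{-s}$ and the terms of the binary
  expansion of $1-a2^{-s}$. Then
  \begin{equation*}
    H(P_a)\equiv\log a,\qquad H(Q_a)\equiv-a2^{-s}\log a .
  \end{equation*}
  If $b_i\geq0$, give $P_{a_i}$ the weight $2^{-t}b_i$. If $b_i<0$, give $Q_{a_i}$
  the weight $2^{s-t}|b_i|$, and $P_{a_i}$ the weight $2^{-t}|b_i|(a_i-1)$. In both
  cases the weighted sum of entropies is $\equiv2^{-t}b_i\log a_i$. The weights sum
  to at most $1$. Give the remaining weight to a point mass.

  All weights are integer multiples of $2^{-t}$. Split each of them into the terms
  of its binary expansion, with a separate copy of the distribution for each term.
  Let $P$ be the resulting mixture, with all the copies on disjoint alphabets. Its
  entropy is the weighted sum of their entropies plus the entropy of the weights.
  The latter is rational, because the weights are now powers of two.
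\end{IEEEproof}

Let $\mathcal{C}(P,Q)$ denote the transportation polytope, i.e., the set of joint
distributions with marginals $P$ and $Q$.
\begin{theorem}
\label{np}
  Let $F$ be one of $H(X,Y)$, $H(X|Y)$, $H(Y|X)$, $\Delta$. Consider the problem of
  deciding, for a rational polytope $K$ of joint distributions and
  $h\in\mathbb{Q}$, whether $\min_KF\leq h$. The following are equivalent:
  \begin{enumerate}
    \item this problem is in NP;
    \item its restriction to transportation polytopes is in NP;
    \item \textsc{Product comparison} is in NP.
  \end{enumerate}
  If they hold, both the problem and its restriction are NP-complete.
\end{theorem}
\begin{IEEEproof}
  Clearly 1) implies 2). To see that 2) implies 3), take $P$ and $\rho$ from Lemma
  \ref{gadget}, with the least admissible $t$. Then $\prod_ia_i^{b_i}\leq1$ if and
  only if $H(P)\leq\rho$. If $Q$ is a point mass, then $\mathcal{C}(P,Q)$ is a
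  single distribution, on which $H(X,Y)$, $H(X|Y)$ and $\Delta$ all equal $H(P)$.
  For $H(Y|X)$, use $\mathcal{C}(Q,P)$.

  Assume 3). By concavity the minimum is attained at a vertex $S$ of $K$, which has
  polynomial bit length. The number $F(S)-h$ is a rational combination of
  logarithms of positive integers. After clearing denominators, $F(S)\leq h$
  becomes an instance of \textsc{Product comparison} of polynomial size. The point
  $S$ and a certificate for this instance form a certificate for 1).

  It remains to check NP-hardness with a rational threshold. It is NP-hard to
  decide whether $H(Y|X)$ vanishes somewhere on $\mathcal{C}(P,Q)$ \cite{kss}. If
  $D$ is a common denominator of $P$ and $Q$, then the entries of every vertex are
  multiples of $1/D$. Since $H_b(p)\geq2\min\{p,1-p\}$, at a vertex either
  $H(Y|X)=0$ or $H(Y|X)\geq2/D$. On $\mathcal{C}(P,Q)$ we have $F=c+H(Y|X)$ or
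  $F=c+2H(Y|X)$, where $c$ is a combination of $H(P)$ and $H(Q)$. Any rational
  $h\in[c,c+1/D]$ separates the two cases, and such an $h$ can be computed in
  polynomial time.
\end{IEEEproof}

Theorem \ref{np} does not answer the question of \cite{kss} unconditionally. It
shows that the whole question is already present in the evaluation of the entropy
of a single distribution. It also shows that, if \textsc{Product comparison} is in
NP and $\text{NP}\neq\ER$, then maximizing $I(X;Y)$ is strictly harder than
minimizing $H(X,Y)$, and minimizing $\Delta'$ is strictly harder than minimizing
$\Delta$, with respect to many-one reductions.

\section{Two capacities which are hard to compare with a threshold}
\label{channels}
In this section the input is only a channel, given by its rational transition
probabilities, and a rational rate $h$.

\subsection{The wiretap channel}
Consider a channel with input $X$, legitimate output $Y$ and eavesdropper's output
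$Z$. Its secrecy capacity is
\begin{equation}
\label{secrecy}
  C_s=\max_{p(v,x)}\big\{I(V;Y)-I(V;Z)\big\},
\end{equation}
where $V-X-(Y,Z)$ is a Markov chain, and the alphabet of $V$ need not be larger
than that of $X$ \cite{ck}, \cite[Ch.~22]{egk}.
\displayproblem
  {Secrecy capacity}
  {A rational channel $p(y,z|x)$, and $h\in\mathbb{Q}$.}
  {Is $C_s\geq h$?}
\begin{theorem}
  \textsc{Secrecy capacity} is $\ER$-complete.
\end{theorem}
\begin{IEEEproof}
  The objective in \eqref{secrecy} equals $H(Y)-H(V,Y)-H(Z)+H(V,Z)$. This is an
  entropy functional of $p(v,x)$, so Theorem \ref{membership} gives membership.

  For hardness, take an instance of \textsc{Independent tables}. Call the entries
  of the tables $z_1,\ldots,z_N$, adding unused variables to make $N$ a power of
  two. Write the equations as $\sum_ta_{kt}z_t=b_k$ for $k=1,\ldots,q$, and include
  among them the equations saying that each table sums to $1$. Let $M$ be the least
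  power of two which is at least $2(N+1)$ times the largest of all $|a_{kt}|$ and
  $|b_k|$.

  The channel input is $X=(T,B,R)$, where $T\in\{1,\ldots,N\}$, $B\in\{0,1\}$ and
  $R\in\{1,\ldots,M\}$. We define some functions of $X$. Let $E_k$ be the indicator
  of the event
  \begin{equation*}
    R\leq M/2+Na_{kT}B-b_k .
  \end{equation*}
  The right-hand side is always an integer in $[0,M]$. If $B=1$ and $T$ is the
  index of the entry $(u_1,u_2)$ of table $j$, let $(G,U_1,U_2)=(j,u_1,u_2)$. In
  all other cases let $(G,U_1,U_2)=(0,0,0)$. For a distribution $p$ of $X$, put
  \begin{equation}
  \label{wiretapF}
   \begin{aligned}
    F(p)={}&H(T)+H(R|T,B)+\sum_{k=1}^qH(E_k)\\
           &-I(U_1;U_2|G).
   \end{aligned}
  \end{equation}
  Since $U_1$ is a function of $(T,G)$, we have
  $I(U_1;U_2|G)\leq H(U_1|G)\leq H(T)$. Thus $F\geq0$ everywhere, and clearly $F=0$
  at point masses.

  Also, $F\leq f:=\log N+\log M+q$. Equality holds if and only if $T$ is uniform,
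  $R$ is uniform and independent of $(T,B)$, every $E_k$ is unbiased, and
  $I(U_1;U_2|G)=0$. Under the first two conditions, $p$ is determined by the
  numbers $z_t=\mathbb{P}(B=1|T=t)$, and
  \begin{equation*}
    \mathbb{P}(E_k=1)=\frac12+\frac1M\Big(\sum_ta_{kt}z_t-b_k\Big).
  \end{equation*}
  So the third condition says that the $z_t$ solve the equations. In that case the
  event $G=j$ has probability $1/N$ for each table $j$, and given this event
  $(U_1,U_2)$ has distribution $S_j$. The fourth condition then says that all the
  $I(S_j)$ vanish. Hence $\max F=f$ if and only if the answer to the instance is
  \textsc{Yes}.

  We now realize $F$ by a channel. Let $g=q+4$. Expanding \eqref{wiretapF} gives
  $F=\sum_{i=1}^g\big(H(\phi_i(X))-H(\psi_i(X))\big)$. Here the $\phi_i$ are
  \begin{equation*}
    T,\quad X,\quad E_1,\ldots,E_q,\quad G,\quad(G,U_1,U_2),
  \end{equation*}
  and the $\psi_i$ are $(T,B)$, $(G,U_1)$, $(G,U_2)$, and $g-3$ constants. The
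  channel draws $J$ uniformly from $\{1,\ldots,g\}$ and outputs $Y=(J,\phi_J(X))$
  and $Z=(J,\psi_J(X))$. Its description has polynomial size. If $p_v$ is the
  distribution of $X$ given $V=v$, then
  \begin{equation*}
    I(V;Y)-I(V;Z)=\frac1g\Big(F(p)-\sum_v\mathbb{P}(V=v)F(p_v)\Big).
  \end{equation*}
  This is at most $F(p)/g$, with equality for $V=X$. Therefore $C_s=\max F/g$, and
  the rational threshold $h=f/g$ completes the reduction.
\end{IEEEproof}

\subsection{The ordinary channel}
The capacity $C=\max_{p(x)}I(X;Y)$ of a discrete memoryless channel is the value
of a convex program, and is easy to approximate. Its exact threshold problem is in
PSPACE by Theorem \ref{membership}. We show that it contains the following
problem, which was offered in \cite{kss} as an analogy, and whose membership in NP
is a long-standing question.
\displayproblem
  {Sqrt sum}
  {Positive integers $d_1,\ldots,d_n,k$, in binary.}
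  {Is $\sqrt{d_1}+\cdots+\sqrt{d_n}\leq k$?}
In the proof we attach extra inputs to a channel in order to add a prescribed
linear term to its mutual information. A similar device was used for quantum
channels by Shor \cite{shor}.
\begin{theorem}
  \textsc{Sqrt sum} reduces in polynomial time to deciding whether $C\leq h$, for a
  given rational channel and $h\in\mathbb{Q}$.
\end{theorem}
\begin{IEEEproof}
  Apply Lemma \ref{gadget} to each of the forms $2\log k-\log d_i$, with a common
  $t$ of polynomial size. Put $\varepsilon=2^{1-t}$ and $w_i=\sqrt{d_i}/k$. We
  obtain rational distributions $P_i$ and rational numbers $\rho_i$ with
  \begin{equation}
  \label{noise}
    H(P_i)=\rho_i-\varepsilon\log w_i .
  \end{equation}
  Regard all the $P_i$ as distributions on $\mathbb{Z}_M$, where $M$ is a power of
  two of polynomial size. Let $\rho=\max_i\rho_i$ and
  $W=\varepsilon+1+\sum_j(\rho-\rho_j)$.

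  The channel input is $(T,U,B)\in\{1,\ldots,n\}\times\mathbb{Z}_M\times\{0,1\}$.
  The channel chooses one of the following modes independently of the input, and
  reveals its choice in the output.
  \begin{itemize}
    \item With probability $\varepsilon/W$, it outputs $T$.
    \item With probability $1/W$, it outputs $U$ plus a noise with distribution
          $P_T$.
    \item For each $j$, with probability $(\rho-\rho_j)/W$, it outputs $B$ if
          $T\neq j$, and a fresh uniform bit if $T=j$.
  \end{itemize}
  The mutual information is the weighted average of its values in the modes. In
  every mode, the entropy of the output given the input depends only on the
  distribution $p$ of $T$. By \eqref{noise}, the weighted average of these
  conditional entropies is
  \begin{equation*}
    \frac1W\sum_ip_i\big(H(P_i)+\rho-\rho_i\big)
    =\frac1W\Big(\rho-\varepsilon\sum_ip_i\log w_i\Big).
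  \end{equation*}
  The output entropy is $H(p)$ in the first mode. In the other modes it is at most
  $\log M$ and $1$, respectively, with equality when $(U,B)$ is uniform and
  independent of $T$. Let $\kappa$ be the rational number
  $\log M+\sum_j(\rho-\rho_j)-\rho$. Then
  \begin{equation}
   \begin{aligned}
    WC&=\kappa+\varepsilon\max_p\Big\{H(p)+\sum_ip_i\log w_i\Big\}\\
      &=\kappa+\varepsilon\log\sum_iw_i ,
   \end{aligned}
  \end{equation}
  by the log sum inequality. Hence $C\leq\kappa/W$ if and only if
  $\sum_i\sqrt{d_i}\leq k$.
\end{IEEEproof}

Thus a proof that this threshold problem is in NP would also place
\textsc{Sqrt sum} in NP.

\end{document}
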